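# The accuracy of linear-time Givens approximations of principal components

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $p$ orthonormal vectors in $\mathbb R^d$ can be approximated by the first columns of a product of about $\alpha d$ extended Givens transformations, for fixed $p$ and large $d$. For random vectors the best error is $d^{-\beta+o(1)}$. The exponent $\beta$ is $0$ for $\alpha<1$, equals $1/(p-1)$ for $1<\alpha<3/2$, and then jumps to $\alpha/(p-\alpha)$ for $3/2<\alpha<p$. Just above each integer budget the same exponent is reached for every choice of the vectors. In particular, $p$ principal components can be applied with vanishing error at the asymptotic cost of one.

## 1 Introduction

Projecting a point of $\mathbb R^d$ on $p$ principal components takes about $2pd$ operations. Short products of transformations acting on two coordinates are a common way to speed up orthogonal maps [1, 2, 3]. Rusu and Rosasco [4] apply this idea to principal component analysis (PCA). They fit the components by the first $p$ columns of a product of $g$ plane rotations and reflectors, and they choose the pairs of indices together with the angles.

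Little is known about the best such fit. The QR factorization is exact with about $pd$ factors [5], and $O(pd)$ factors suffice in depth $O(p\log d)$ [6, Theorem 45]. The general bound in [4] comes from stopping QR early, so it spends about $d$ factors on each column. For square matrices, Frerix and Bruna [7] show by counting that $o(d^2/\log d)$ factors are typically too few. These results leave open what a tall matrix can gain from fewer than $pd$ factors.

We ask how much accuracy a budget of $\alpha d$ factors buys when $\alpha<p$. To our knowledge this question has not been considered. There are fewer angles than degrees of freedom, but the indices also carry information. Counting them shows that the error is at least $d^{-\alpha/(p-\alpha)-o(1)}$. We prove that this bound is attained for every $\alpha>3/2$. Between $1$ and $3/2$ it is not attained, and the extra factors improve the error by at most a constant factor.

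Several of our tools have precedents. Merging similar rows is a continuous form of an idea of Lupanov [8], also used in [9, 10]. Lower bounds through sign patterns go back to Warren [11]. Our balance condition is modelled on the one for covering a random graph by copies of a fixed graph [12]. Our shuffling lemma is related to the threshold for database alignment [13], and its proof combines Radhakrishnan's entropy argument [14] with Marton's inequality [15].

Section 2 gives the constructions, Section 3 states the main results and Section 4 discusses PCA projections. Proofs are in the supplementary materials.

## 2 The proposed factorizations

An extended Givens transformation applies an orthogonal $2\times2$ matrix to two coordinates. Let $\mathcal F_g$ be the set of products of at most $g$ of them, and let $E$ hold the first $p\ge2$ columns of the $d\times d$ identity. A *frame* is a $d\times p$ matrix $U$ with orthonormal columns. We study
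$$e_g(U)=\min_{W\in\mathcal F_g}\|U-WE\|_F .$$
We work backwards, applying transformations to $U$ until almost all of its rows are nearly zero. The few remaining rows are then removed by QR, at $p$ factors each.

### 2.1 Merging parallel rows

One rotation annihilates one of two parallel rows, in all $p$ columns at once. Let $r_s(U)$ be the Frobenius distance from $U$ to the frames with at most $s$ nonzero rows.

**Theorem 1 (Many components for the price of one).** *For every frame $U$ and all integers $s\ge p$ and $h\ge1$,*
$$r_s(U)\le e_{s-p}(U),\qquad e_{s+ph+p^2}(U)\le r_s(U)+24\sqrt p\;h^{-1/(p-1)} .$$

Taking $s=d$ shows that $(1+o(1))d$ factors give vanishing error relative to $\|U\|_F$ whenever $p=o(\log d)$.

### 2.2 Chains

Higher accuracy needs rarer coincidences among the rows. We exploit them with two kinds of blocks. Each block receives a *carry* row $s^-$ and some new rows, and passes on a carry $s^+$. Some of its outputs are *marked*, meaning that they are intended to be zero.

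- **Block $A_k$**, for $2\le k\le p$, has new rows $x,y_1,\dots,y_{k-1}$. A rotation sends $(s^-,x)$ to $(s^+,z)$. The row $z$ is then rotated against $y_1,\dots,y_{k-1}$ in turn, and marked. There are $k$ rotations and one mark.
- **Block $B$** has new rows $x_1,x_2,y_1$. A rotation sends $(x_1,x_2)$ to $(t,z)$. The row $z$ is rotated against $y_1$ and marked. The row $t$ is rotated against $s^-$ and marked, and the other output of this rotation is $s^+$. There are three rotations and two marks.

Fix a rational, non-integer $\alpha\in(3/2,p)$. The *weight* of a block is its number of rotations minus $\alpha$ times its number of marks. We use $B$ and $A_2$ if $\alpha<2$, and $A_{\lfloor\alpha\rfloor}$ and $A_{\lceil\alpha\rceil}$ if $\alpha>2$. In both cases the first type has negative weight and the second has positive weight.

The *chain* starts from a single row, the root, which is the first carry. We append a block of the first type whenever the total weight stays nonnegative, and a block of the second type otherwise. Let $\omega_i$ be the total weight of the first $i$ blocks. These numbers follow a rational rotation modulo $\min(1,\alpha-1)$, so they return to zero, and at that point we stop. Thus
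$$0\le\omega_i<1,\qquad\text{and}\qquad \omega_i<2-\alpha\ \text{ if block $i$ has type }B. \tag{1}$$

The chain has $m$ marks, $n=\alpha m$ rotations and $v=n+1$ input rows. Its unmarked outputs, the *survivors*, are the updated rows $y_j$ and the last carry. Let $W(\theta)$ be the product of its rotations, and put
$$\Phi(\theta,Y)=W(\theta)^TY,$$
where $Y\in\mathbb R^{v\times p}$ is zero in the marked rows. The values of $\Phi$ are the inputs of which the chain can annihilate $m$ rows exactly, at $\alpha$ rotations per row.

For a set $S$ of input rows, let $\Phi_S$ be the corresponding part of $\Phi$. Its *corank* is $p|S|$ minus the rank of its differential.

**Theorem 2 (Chains are balanced).** *Let $\beta=\alpha/(p-\alpha)$. For every nonempty $S$, the corank of $\Phi_S$ is at most $(|S|-1)/\beta$ almost everywhere.*

**Remark 1 (The role of balance).** Informally, a row has about $d^{|S|-1}$ choices of partners to fill $S$, and each choice fits to precision $\epsilon$ with probability about $\epsilon^{\rm corank}$. Theorem 2 says that no part of the chain is scarce when $\epsilon\gg d^{-\beta}$. The proof of Theorem 3 makes this precise and also keeps the survivors random enough to be used again.

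## 3 Analysis of the optimal error

From now on $p$ is fixed and $d\to\infty$.

**Theorem 3 (The accuracy exponent).** *Let $U$ be a Haar random frame and let $g/d\to\alpha$. Then, in probability,*
$$\frac{\log(1/e_g(U))}{\log d}\longrightarrow
\begin{cases}
0, & 0<\alpha<1,\\[2pt]
\dfrac1{p-1}, & 1<\alpha<3/2,\\[8pt]
\dfrac{\alpha}{p-\alpha}, & 3/2<\alpha<p .
\end{cases}$$
*In the first range $e_g(U)^2\to2p\big(1-\mathbb P(\chi^2_{p+2}>a)^{1/2}\big)$, where $\mathbb P(\chi_p^2>a)=\alpha$. In the second range $d^{1/(p-1)}e_g(U)$ is bounded, and is bounded away from zero in probability.*

At $\alpha=3/2$ the exponent jumps from $1/(p-1)$ to $3/(2p-3)$. At the two jump points it is not determined by $\alpha$ alone, since $g/d$ may approach them slowly from either side.

**Remark 2 (The reason for the plateau).** A factor can create one new nonzero row or two new row directions, but it cannot do both. Giving each row its own direction therefore takes about $d+d/2$ factors. With fewer, many rows share a direction, and the typical spacing of $d$ random directions is $d^{-1/(p-1)}$.

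The next result needs no assumption on the frame.

**Theorem 4 (A bound for every frame).** *Let $1\le k<p$ be an integer, let $\alpha>k$ and let $0<b<k/(p-k)$. For large $d$, every frame satisfies $e_{\lfloor\alpha d\rfloor}(U)\le d^{-b}$.*

Letting $\alpha\downarrow k$ in Theorem 3 shows that $k/(p-k)$ cannot be increased.

### 3.1 Other measures of the error

The objective in [4] is $\|U\Sigma-WE\bar\Sigma\|_F$, where $\Sigma$ holds the singular values and the diagonal matrix $\bar\Sigma$ may be kept equal to $\Sigma$ or optimized. That paper also reports the operator norm and the largest principal angle.

For a fixed invertible $\Sigma$, all these measures have the exponents of Theorems 3 and 4. Each is at most a constant times $\|U-WE\|_F$, and at least a constant times $\min_R\|U-WER\|_F$, where $R$ ranges over $p\times p$ matrices. By Lemma 1 below, the last quantity is at least $e_{g+2p^2}(U)/2$.

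## 4 Application: the cost of PCA projections

Let $g(b)$ be the least number of factors that reaches error $d^{-b}$ on a Haar random frame. Inverting Theorem 3 gives, in probability,
$$\frac{g(b)}d\longrightarrow
\begin{cases}1,&0<b<1/(p-1),\\[2pt]
\max\Big\{\dfrac32,\ \dfrac{pb}{1+b}\Big\},&b>1/(p-1).\end{cases}$$
For three components, error $d^{-0.49}$ costs about $d$ factors. Errors $d^{-0.51}$ and $d^{-1}$ both cost about $3d/2$, and error $d^{-2}$ costs about $2d$.

### 4.1 Comparison with sparse projections

The experiments in [4] show that the fitted projections often read only part of the features. By Theorem 1, for $g\le d$ the optimal error is essentially that of selecting $g$ features and using an unrestricted frame on them.

Entrywise sparsity, as in sparse PCA [16], is weaker on random frames. The entries of $\sqrt d\,U$ have an asymptotically Gaussian empirical distribution, so a matrix with $\alpha d$ nonzero entries stays at constant distance from $U$ when $\alpha<p$.

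### 4.2 Comparison with prescribed indices

Some factorizations fix the indices in advance and learn only the angles [1]. The factor $d^g$ in the estimate (3) below then disappears, and the exponent is zero for every $\alpha<p$. All the polynomial accuracy in Theorem 3 is therefore due to the choice of indices.

## 5 Conclusions

We have found the optimal accuracy exponent of Givens approximations to a fixed number of random components. It has two jumps, and it meets the counting bound from the second jump on.

The results are asymptotic, and are informative only when $d$ is at least exponential in $p$. The construction in Theorem 1 is explicit, but for $\alpha>3/2$ we prove existence and give no efficient algorithm. We also leave open the worst-case exponent at non-integer budgets above $3/2$, and the exponent reached by the greedy algorithm of [4].

## References

[1] M. Mathieu and Y. LeCun. Fast approximation of rotations and Hessians matrices. arXiv:1404.7195, 2014.

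[2] C. Rusu and J. Thompson. Learning fast sparsifying transforms. *IEEE Trans. Signal Process.*, 65, 2017.

[3] L. Le Magoarou, R. Gribonval and N. Tremblay. Approximate fast graph Fourier transforms via multi-layer sparse approximations. *IEEE Trans. Signal Inf. Process. Netw.*, 4, 2018.

[4] C. Rusu and L. Rosasco. Fast approximation of orthogonal matrices and application to PCA. arXiv:1907.08697, 2019.

[5] G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 1996.

[6] S. Aaronson and A. Arkhipov. The computational complexity of linear optics. arXiv:1011.3245, 2010.

[7] T. Frerix and J. Bruna. Approximating orthogonal matrices with effective Givens factorization. arXiv:1905.05796, 2019.

[8] O. B. Lupanov. On rectifier and contact-rectifier circuits. *Dokl. Akad. Nauk SSSR*, 111, 1956.

[9] K. N. Patel, I. L. Markov and J. P. Hayes. Optimal synthesis of linear reversible circuits. *Quantum Inf. Comput.*, 8, 2008.

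[10] E. Liberty and S. W. Zucker. The Mailman algorithm: a note on matrix–vector multiplication. *Inform. Process. Lett.*, 109, 2009.

[11] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[12] A. Ruciński. Matching and covering the vertices of a random graph by copies of a given graph. *Discrete Math.*, 105, 1992.

[13] D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. *IEEE ISIT*, 2018.

[14] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77, 1997.

[15] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 24, 1996.

[16] H. Zou, T. Hastie and R. Tibshirani. Sparse principal component analysis. *J. Comput. Graph. Statist.*, 15, 2006.

[17] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

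[18] S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. *Proc. Amer. Math. Soc.*, 133, 2005.

## Supplementary materials

Constants $C,c>0$ may depend on all fixed parameters. "With high probability" means with probability tending to one.

**Lemma 1 (Finishing by QR).** *Let $X=UR$, with $U$ a frame and $R$ invertible. Suppose that $W\in\mathcal F_g$, that $Y$ has at most $h$ nonzero rows, and that $\|WX-Y\|_F\le\epsilon$. Then $e_{g+ph+p^2}(U)\le2\epsilon\|R^{-1}\|_2$.*

*Proof.* Triangularize the top $p$ rows of $Y$ with $\binom p2$ rotations, and annihilate each other nonzero row against them with $p$ rotations. This gives $W'$ such that $W'U$ is within $\epsilon'=\epsilon\|R^{-1}\|_2$ of $ET$, for some $p\times p$ matrix $T$. Let $Q$ be an orthogonal polar factor of $T$. Then $EQ$ is a nearest frame to $ET$, so $\|W'U-EQ\|_F\le2\epsilon'$. Finally, $Q$ is a product of $\binom p2$ extended Givens transformations. $\square$

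**Proof of Theorem 1.** Each factor adds at most one nonzero row to $E$, which gives the first inequality.

For the second, put $\rho=12h^{-1/(p-1)}$. The claim is trivial if $\rho>1$. Otherwise the unit sphere of $\mathbb R^p$ has a $\rho$-net with at most $2p(1+2/\rho)^{p-1}\le h$ points [17, Proposition 2.1]. Let $V$ attain $r_s(U)$, and project each row of $V$ on the nearest line through a net point. This changes $V$ by at most $\rho\sqrt p$. At most $s$ rotations then merge the rows on each line into one. Apply Lemma 1 to $V$ and use the triangle inequality. $\blacksquare$

**Proof of Theorem 2.** Take the angles and survivors to be independent with densities, and argue almost surely. In particular, all sines and cosines are nonzero.

*The dual equations.* Run $X=\Phi(\theta,Y)$ and another matrix $\Lambda\in\mathbb R^{v\times p}$ through the same rotations. Where the first computation holds a row $x$, write $\hat x$ for the row held by the second, and call it the dual value. Differentiating in $Y$ and in $\theta$ shows that $\Lambda$ is orthogonal to the range of $d\Phi$ exactly when two conditions hold. The dual values of all survivors vanish, and
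$$\langle\hat x,y\rangle=\langle\hat y,x\rangle \tag{2}$$
for the input pair $(x,y)$ of every rotation. Equation (2) is equivalent to the same equation for the output pair.

Let $\mathcal K$ be the space of such $\Lambda$ that vanish outside $S$. Its dimension is the corank of $\Phi_S$. We use the following consequence of (2).

(★) If one of the four dual values at a rotation vanishes, the other three are nonzero multiples of one vector. That vector is orthogonal to the row whose dual value vanishes. If two dual values vanish, all four do.

In either type of block, (★) shows that $\hat z$ and all the $\hat y_j$ are nonzero multiples of one vector, which is orthogonal to the updated rows $y_j$. Hence $\hat z=0$ as soon as some $y_j\notin S$.

The row $z$ is a combination of the updated $y_j$ with nonzero coefficients. So $z,x,s^-$ in a block $A_k$, and $z,x_1,x_2$ in a block $B$, each have a density conditionally on $s^+$ and on all later blocks. We call these rows *fresh*.

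*Splitting the chain.* Let $\sigma_i$ be the dual value of the carry after block $i$, with $\sigma_0$ that of the root. Cut the chain at every $i$ for which $\sigma_i$ vanishes identically on $\mathcal K$. This includes the last index. The equations are local, so $\mathcal K$ is the direct sum of the solution spaces of the pieces, with zero dual carries at the cuts. It suffices to prove that every piece with a nonzero solution space $\mathcal K'$ has at least $1+\beta\dim\mathcal K'$ rows in $S$.

Consider such a piece, and let block $l$ be its last. We build its solution space by adding its blocks from last to first, starting with $\sigma_l=0$. When block $i<l$ is added, $\sigma_i$ is not identically zero on the space built so far, and that space depends only on later blocks. Requiring $\sigma_i$ to be orthogonal to a fresh row of block $i$ therefore lowers the dimension by one. This holds almost surely for all of the finitely many choices of $S,i,l$.

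Define the *gain* of a block as its number of new rows in $S$ minus $\beta$ times the change in dimension. Call the block *full* if all its new rows lie in $S$. We will use the identity
$$n'-\beta(m'p-n')=(1+\beta)(n'-\alpha m').$$

*Blocks whose incoming dual carry is unconstrained.* We claim that the gain is at least $1+\beta$ times the weight. The increase in dimension is at most the dimension of the solutions inside the block with $\hat s^+=0$.

- *Full $A_k$.* If $\hat s^+=0$, all dual values are determined by $\hat z$. This vector is orthogonal to $s^+$ and to the $k-1$ updated rows $y_j$, which are linearly independent. The increase is at most $p-k$, as required.
- *$A_k$, not full.* One of $\hat x,\hat z$ is forced to vanish, so all dual values are multiples of $\hat s^+$. Since $\hat s^-$ is not identically zero on $\mathcal K'$, the block is not the last, and only one of $\hat x,\hat z$ is forced to vanish. So the block has a row in $S$, and (★) makes $\hat s^+$ orthogonal to a fresh row. The gain is at least $1+\beta$, and the weight is less than $1$.
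- *Full $B$.* If $\hat s^+=0$, then $\hat t\perp s^+$. Given $\hat t$, the vector $\hat z$ satisfies two independent equations, $\langle\hat z,z\rangle=0$ and $\langle\hat z,t\rangle=\langle\hat t,z\rangle$. The increase is at most $2p-3$, as required.
- *$B$ with two rows in $S$.* By (★), $\hat t$ determines $\hat x_1,\hat x_2,\hat z$ and is orthogonal to a fresh row. The increase is at most $p-2$. The gain is at least $(1+\beta)(2-\alpha)>0$, while the weight is negative.
- *$B$ with fewer rows in $S$.* Then $\hat t=\hat z=0$. The dimension does not increase, and the gain is nonnegative.

If the piece contains the root, then $\sigma_0$ is not identically zero, so the root lies in $S$. The gains sum to at least $(1+\beta)\omega_l\ge0$, and the root supplies the additional row.

*The first block of any other piece.* Let this be block $i$. Here we impose $\hat s^-=0$.

If it is a full $B$, then $\hat t$ is determined by $\hat s^+$, and the increase is at most $p-2$. The gain is at least $1+(1+\beta)(2-\alpha)$.

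Otherwise all its dual values are multiples of $\hat s^+$. Since $\mathcal K'\ne0$, we have $i<l$, and $\hat s^+$ is not identically zero on $\mathcal K'$. By (★), the block must be a full $A_k$ or a $B$ with two rows in $S$, and $\hat s^+$ is orthogonal to a fresh row. The gain is at least $2+\beta$.

By (1), the gain is at least $1+(1+\beta)\omega_i$ in both cases. The later blocks contribute at least $(1+\beta)(\omega_l-\omega_i)$, so the total is at least $1$. $\blacksquare$

The next two lemmas turn corank bounds into couplings with independent rows.

**Lemma 2 (Smoothing).** *Let $\xi$ have a density, and let $\Psi$ be a smooth map into $\mathbb R^N$ of corank at most $r$ almost everywhere. Let $\zeta$ be independent of $\xi$, with a bounded density supported in the unit ball. For each $\delta>0$ there is an event of probability at least $1-\delta$ on which $\Psi(\xi)+\epsilon\zeta$ has density at most $C\epsilon^{-r}$ for all $\epsilon\le1$.*

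*Proof.* Restrict $\xi$ to a compact set of probability at least $1-\delta$ on which its density is bounded and the corank is at most $r$. Cover this set by finitely many charts in which $N-r$ components of $\Psi$ are coordinates. On this event, $\Psi(\xi)$ falls in any given ball of radius $\epsilon$ with probability at most $C\epsilon^{N-r}$. The density of $\epsilon\zeta$ is at most $C\epsilon^{-N}$. $\square$

**Lemma 3 (Shuffling).** *Fix probability densities $\mu_1,\dots,\mu_v$ on $\mathbb R^p$. For each $M$, let $X^1,\dots,X^M$ be independent random $v\times p$ matrices with densities. Assume that, as $M\to\infty$:*

*(i) the density of row $j$ of $X^i$ tends to $\mu_j$ in $L^1$, uniformly in $i$;*

*(ii) for each $\delta>0$, a total mass of at most $\delta M$ can be discarded from the $M$ laws so that the remaining marginal densities $q^i_S$ of the rows in $S$ satisfy $\|\sum_iq_S^i\|_\infty=o(M^{|S|})$ whenever $|S|\ge2$.*

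*Then the $X^i$ can be coupled with $vM$ independent vectors, $M$ from each $\mu_j$, so that the two collections of rows agree up to order, apart from an expected number $o(M)$ of exceptions.*

*Proof.* Let $\delta$ and $\eta$ tend to zero sufficiently slowly. Besides the mass in (ii), discard the outcomes in which, for some $j$, row $j$ falls where $\mu_j<\eta$ or where its own density exceeds $(1+\eta)\mu_j$. By (i), the total discarded mass is $o(M)$. Replace the discarded part of each law by the same mass of $\mu=\mu_1\otimes\dots\otimes\mu_v$. This alters $o(M)$ matrices in expectation.

Let $f^i$ be the new density of $X^i$ relative to $\mu$, with marginals $f_S^i$. For some $\gamma\to0$ and all $l\le M$,
$$\sum_{i\le l}f^i_{\{j\}}\le l+\gamma M,\qquad \sum_{i\le l}f^i_S\le(\gamma M)^{|S|}\quad(|S|\ge2).$$

For each $j$, list the rows $X^1_j,\dots,X^M_j$ in an independent uniformly random order. Let $\pi$ denote the $v$ permutations, $Z$ the resulting lists and $Q$ the law of $Z$. Let $P$ be the law of independent lists drawn from the $\mu_j$. The joint density of $(Z,\pi)$, relative to $P$ times counting measure, is $M!^{-v}\prod_if^i(X^i)$. Relative entropy is nonnegative, so for any conditional distribution $\kappa(\pi\mid Z)$,
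$$D(Q\|P)\le\mathbb E\log\frac{M!^{-v}\prod_if^i(X^i)}{\kappa(\pi\mid Z)}.$$

Define $\kappa$ as follows. For $l=M,\dots,1$, choose the positions of the rows of $X^l$ among the $l^v$ unused possibilities, with probability proportional to $f^l$. At the true $\pi$ the normalizing constant is
$$\Sigma_l=\sum_{i_1,\dots,i_v\le l}f^l(X_1^{i_1},\dots,X_v^{i_v}).$$
Hence $D(Q\|P)\le\sum_l\mathbb E\log(\Sigma_l/l^v)$.

Group the terms of $\Sigma_l$ by the partition $\mathcal P$ of $\{1,\dots,v\}$ that records which indices coincide. By independence,
$$\mathbb E\Sigma_l\le\sum_{\mathcal P}\int f^l\prod_{S\in\mathcal P}\Big(\sum_{i\le l}f_S^i\Big)\,d\mu\le(l+C\gamma M)^v .$$
Indeed, the partition into singletons contributes at most $(l+\gamma M)^v$, and each other one at most $\gamma M(l+\gamma M)^{v-1}$. Jensen's inequality now gives
$$D(Q\|P)\le v\sum_{l\le M}\log(1+C\gamma M/l)=o(M).$$

Marton's inequality [15] states that if $P$ is a product measure with $N$ coordinates, then $Q$ and $P$ have a coupling in which the expected number of differing coordinates is at most $\sqrt{N\,D(Q\|P)/2}$. With $N=vM$ this is $o(M)$. $\square$

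**Proof of Theorem 3.** Write $X=UR$, where $X$ has independent standard Gaussian entries and $R=(X^TX)^{1/2}$. Then $R/\sqrt d\to I$ in probability.

*The range $\alpha<1$.* We have $r_s(U)^2=2p-2\max_{|I|=s}\|U_I\|_*$, where $U_I$ keeps the rows in $I$ and $\|\cdot\|_*$ is the nuclear norm. Let $s/d\to\alpha$ and put
$$\lambda=p^{-1}\,\mathbb E[\chi_p^2;\ \chi_p^2>a]=\mathbb P(\chi^2_{p+2}>a).$$
The law of large numbers gives $\max_I\|U_I\|_F^2\to p\lambda$. For the set $I$ of the $s$ longest rows of $X$ it also gives $U_I^TU_I\to\lambda I_p$. Since $\|U_I\|_*\le\sqrt p\,\|U_I\|_F$, we get $r_s(U)^2\to2p(1-\sqrt\lambda)$. Apply Theorem 1 with $h=\lfloor\sqrt d\rfloor$.

*The range $1<\alpha<3/2$.* The upper bound is Theorem 1 with $s=d$ and $h$ proportional to $d$.

For the lower bound, apply the factors of $W\in\mathcal F_g$ to $E$ one at a time. Let $N_1$ be the number of nonzero rows and $N_2$ the number of distinct lines they span. A factor acting on two nonzero rows does not increase $N_1$, and increases $N_2$ by at most two. Any other factor increases $N_1$ by at most one and leaves $N_2$ unchanged. Therefore
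$$3N_2\le2N_1+N_2\le2g+3p .$$
So the rows of $WER$ lie on at most $2g/3+p$ lines. Pairing the rows on each line gives at least $cd$ disjoint linearly dependent pairs.

A $2\times p$ Gaussian matrix has smallest singular value at most $\eta$ with probability at most $C\eta^{p-1}$, because one row must then lie within $\sqrt2\,\eta$ of the span of the other. Take $\eta=\delta d^{-1/(p-1)}$. By Markov's inequality, with probability $1-O(\delta^{p-1})$ at most $cd/2$ pairs of rows of $X$ have this property. In that case $\|X-WER\|_F^2\ge cd\eta^2/2$ for every $W\in\mathcal F_g$, which proves the lower bound.

*The counting bound.* Let $b>\alpha/(p-\alpha)$ and $\epsilon=d^{-b}$. Allowing identity factors, we may assume that there are exactly $g$ factors.

Factors on disjoint pairs commute. A product is therefore determined by its $2\times2$ blocks and its *diagram*, which lists in order the factors touching each coordinate. There are at most $(2g)!\,2^{2g+d}$ ways to arrange $2g$ labelled halves of factors in $d$ ordered lists. Relabelling the factors acts freely on these arrangements, so there are at most $(2g)!\,2^{2g+d}/g!\le C^dd^g$ diagrams.

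Fix a diagram. Take as variables the entries of a $p\times p$ matrix $R$, the entries of the blocks, and the two rows produced by each factor in the computation of $Y=WER$. These $N=O(d)$ variables range over a real algebraic set of dimension $g'=g+p^2$, defined by equations of degree at most two. By [18, Theorem 1.1], any $s$ polynomials of degree at most two realize at most
$$2\cdot3^{N-1}\sum_{j\le g'}4^j\binom sj$$
sign patterns on such a set.

Put $K=\log d$, and apply this bound to the polynomials $Y_{ij}-l\epsilon$ for integers $|l|\le\lceil K/\epsilon\rceil$. There are at most $C^d(K/\epsilon)^{g'}$ patterns. Each determines the entries of $Y$, clipped to $[-K,K]$, to within $\epsilon$.

With high probability all entries of $X$ lie in $[-K,K]$, so clipping does not increase the distance to $X$. If also $e_g(U)\le\epsilon$, then $X$ lies in a ball of radius $C\epsilon\sqrt d$ determined by a diagram and a pattern. Such a ball has volume at most $(C\epsilon)^{pd}$. Hence
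$$\mathbb P(e_g(U)\le\epsilon)\le o(1)+C^d\,d^g\,(K/\epsilon)^{g'}\epsilon^{pd}. \tag{3}$$
The logarithm of the last term is $(\alpha-b(p-\alpha)+o(1))\,d\log d$, which tends to $-\infty$.

*Attaining the counting bound.* By monotonicity in $g$ and continuity of $\alpha/(p-\alpha)$, it suffices to treat a rational non-integer $\alpha\in(3/2,p)$ with a budget of $(\alpha+\delta)d$ factors, for arbitrary $\delta>0$. Take the chain of Section 2.2, with its parameters $m,n,v,\beta$.

First, for any density $\mu$ on $\mathbb R^p$ there is a random parameter $\xi$ with a density such that every row of $\Phi(\xi)$ has a density arbitrarily close to $\mu$ in $L^1$. To see this, note that the matrix with all rows equal to $(1,0,\dots,0)$ is a value of $\Phi$: all rows in the chain are then parallel, so the angles can be chosen to annihilate the marked ones. Take $(\theta,Y)$ uniform in a small ball around the corresponding parameter. Take an independent $p\times p$ matrix $T$ with independent rows, the first of law $\mu$ and the others Gaussian. Then $\xi=(\theta,YT)$ has a density, and $\Phi(\xi)=\Phi(\theta,Y)T$. The claim follows from the continuity of dilations and translations in $L^1$.

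A *stage* is a product of factors on disjoint pairs. Let $\ell_t(X,\epsilon)$ be the least value of $g+ph$ such that some $W\in\mathcal F_g$ with at most $t$ stages brings $X$ within Frobenius distance $\epsilon$ of a matrix with at most $h$ nonzero rows. This quantity does not depend on the order of the rows. Changing one row of $X$ changes at most $2^t$ rows of $WX$, so it changes $\ell_t$ by at most $2^tp$.

We prove the following claim by induction on $r$. For every density $\mu$, every $0<b<\beta$ and every $\delta>0$, a matrix $X$ of $N$ independent rows of law $\mu$ satisfies, with high probability,
$$\ell_{rn}(X,N^{1/2-b})\le\big(\alpha+p(1-m/v)^r+\delta\big)N. \tag{4}$$
For $r=0$ this holds because $\ell_0\le pN$.

For the inductive step, let $M=\lfloor N/v\rfloor$ and $b<b'<\beta$. Choose $\xi$ as above, with row densities $\mu_j$ within $\delta'$ of $\mu$. Let
$$X^i=\Phi(\xi^i)+M^{-b'}\zeta^i,\qquad i=1,\dots,M,$$
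where the $\xi^i$ are independent copies of $\xi$ and the $\zeta^i$ are independent and uniform in the Frobenius unit ball. Condition (i) of Lemma 3 holds. By Theorem 2 and Lemma 2, so does (ii), since for $|S|\ge2$
$$\sum_iq_S^i\le CM^{1+b'(|S|-1)/\beta}=o(M^{|S|}).$$
We can therefore couple $X$ with the $X^i$ so that, with high probability, their rows agree up to order with at most $2\delta'N$ exceptions.

Apply to each $X^i$ the rotations prescribed by $\xi^i$. This takes $nM=\alpha mM$ factors in $n$ stages. Up to an error $M^{1/2-b'}$, only the survivors remain. Sort them into $v-m$ lists according to their position in the chain. Each list consists of $M$ independent rows with a fixed density, so the inductive hypothesis applies to it, with $b'$ and $\delta'$. Independence between different lists is not needed.

The total error is at most $(v+1)M^{1/2-b'}\le N^{1/2-b}$ for large $N$. With high probability, then,
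$$\ell_{(r+1)n}(X,N^{1/2-b})\le\alpha mM+(v-m)M\big(\alpha+p(1-m/v)^r+\delta'\big)+2^{(r+1)n+1}p\,\delta'N .$$
For small $\delta'$ this gives (4) for $r+1$.

Finally, take $\mu$ Gaussian, $N=d$ and $r$ large, and apply Lemma 1. $\blacksquare$

**Proof of Theorem 4.** Theorem 1 covers $k=1$. Let $k\ge2$, $b<b'<k/(p-k)$ and $\epsilon=d^{-b'}$, and fix a small $\delta>0$. We transform a constant multiple of $\sqrt d\,U$ by Givens factors and by a bounded number of perturbations of Frobenius norm $O(\epsilon\sqrt d)$. By Lemma 1 it suffices to use $kd+O(\delta d)$ factors and to leave $O(\delta d)$ nonzero rows, where the constants in $O(\delta d)$ depend only on $p$.

*Absorbing one row.* For a unit vector $u$, let $L$ be a uniformly random $(k-1)$-dimensional subspace of $u^\perp$, and put $P_u=\mathbb Ru\oplus L$. Given $L$, let $H(u)$ have $k$ independent rows of the form $\gamma u+\chi w$. Here $\gamma$ is standard normal, $\chi$ has the $\chi_{p-1}$ law, $w$ is a uniform unit vector in $L$, and the three are independent. Each row of $H(u)$ is a standard Gaussian vector. Given $L$, the rows have a joint density on $P_u^k$, and they span $P_u$.

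A row $x=\lambda u$ can thus be written as $x^T=a^TH(u)$ with $a\in\mathbb R^k$. There is a product of $k$ rotations in dimension $k+1$ whose first row is proportional to $(1,-a^T)$, which depends smoothly on $a$ and is the identity at $a=0$. It annihilates $x$ and turns $H(u)$ into a matrix $H'$ with rows in $P_u$.

As $\lambda\to0$, the map $H(u)\mapsto H'$ tends to the identity in $C^1$ on compact sets of bases of $P_u$. So there is $\eta\in(0,1]$ such that the laws of $H'$ and $H(u)$ are within $\delta$ in total variation whenever $|\lambda|\le\eta$. By symmetry, $\eta$ does not depend on $u$.

The squared distance from a fixed unit vector of $u^\perp$ to $L$ has the law ${\rm Beta}(\frac{p-k}2,\frac{k-1}2)$. For unit vectors $u,u'$ and any fixed $C_1\ge1$, it follows that
$$\mathbb P\big({\rm dist}(u',P_u)\le C_1\epsilon\big)\asymp\phi(u,u'):=\min\big\{1,(\epsilon/\sin\angle(u,u'))^{p-k}\big\}. \tag{5}$$

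*The reservoir.* Set aside the rows of $\sqrt d\,U$ with squared norm above $p/\delta$, and each other row independently with probability $\delta$. By Chebyshev's inequality, some outcome sets aside between $\delta d/2$ and $3\delta d$ rows, with Gram matrix at least $(\delta d/2)I$. Call these rows the *reservoir*, and the other nonzero rows the *targets*. Rescale the matrix by a constant so that the targets have norm at most $\eta$.

Let $M=\lfloor\kappa d\rfloor$, with a constant $\kappa>0$ so small that the reservoir has at least $kM+p$ rows and its Gram matrix $\Gamma$ satisfies $\Gamma\succeq4kMI$. One more restriction on $\kappa$ appears below.

By QR, two $h\times p$ matrices with $h\ge p$ and the same Gram matrix differ by an element of $\mathcal F_{3ph}$. So $O(\delta d)$ factors turn the reservoir into any prescribed $kM\times p$ matrix $D$ with $D^TD\preceq\Gamma$, together with $p$ rows that hold the rest of $\Gamma$, and zero rows. Later, replacing $h$ rows of $D$ costs at most $3p(h+p)$ factors, provided that the new matrix also has Gram matrix at most the current $\Gamma$.

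*Batches.* A *batch* is a sequence of $M$ targets whose directions satisfy $\sum_{j<i}\phi(u_i,u_j)\le1$ for every $i$. In particular $\sum_{i,j}\phi(u_i,u_j)\le3M$. Form disjoint batches greedily until an attempt stalls at a set $T$ of fewer than $M$ targets. Every target outside the completed batches then has a direction $u$ with $\sum_{u'\in T}\phi(u,u')\ge1$.

Draw $J$ independent copies of $P_{u'}$ for each $u'\in T$. By (5), such a direction $u$ is farther than $\epsilon$ from all these subspaces with probability at most $e^{-cJ}$. Choose $J$ with $e^{-cJ}\le\delta$, and require $J\kappa\le\delta$. For some outcome, at most $\delta d$ of these targets are missed.

Project each of the others on a subspace within $\epsilon$ of it. In each subspace, QR reduces the assigned rows to at most $k$ rows, at $k$ rotations per row. This leaves $O(\delta d)$ nonzero rows, so only the completed batches remain to be treated.

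*The rows needed by a batch.* For a batch, take independent matrices $X^i=H(u_i)+\epsilon\zeta^i$, with $\zeta^i$ uniform in the Frobenius unit ball. We check Lemma 3 with $v=k$ and all $\mu_j$ Gaussian. By symmetry, the constants below do not depend on the $u_i$. Condition (i) is clear.

Any $k-1$ rows of $H(u)$ have a joint density in $\mathbb R^{(k-1)\times p}$. Indeed, $k-1$ Gaussian vectors in $u^\perp$ also span a uniform $L$, and have an almost everywhere positive density given $L$. Lemma 2 then gives $\sum_iq_S^i\le CM$ for proper subsets $S$.

The last row is a combination of $u$ and the other rows, with coefficients that have a conditional density. This parametrization of $H(u)$ has corank $p-k$. Apply Lemma 2, and also discard a small mass on which $H(u_i)$ has a very small singular value. Then $X^i$ has density $q^i\le C\epsilon^{-(p-k)}$, and the projector on its row span is within $C_1\epsilon$ of the projector on $P_{u_i}$. Hence
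$$\sum_iq^i(Z)\le C\epsilon^{-(p-k)}N(Z),$$
where $N(Z)$ counts the $u_j$ within $C_1\epsilon$ of the row span of $Z$. By (5),
$$\sum_i\int Nq^i\le C\sum_{i,j}\phi(u_i,u_j)\le CM.$$
Discarding the set $\{N>\log M\}$ therefore loses mass $o(M)$. What remains satisfies $\sum_iq^i\le Cd^{\,b'(p-k)}\log M=o(M^k)$, which proves (ii).

*Running the batches.* For batch $t$, let $D_t$ be the stack of the matrices $H(u_i)$. Let $D_t'$ be the result after they absorb their targets, at $k$ rotations per target. We pass from $D_t'$ to $D_{t+1}$ through four couplings.

1. Replace at most $k\delta M$ rows in expectation, to obtain a matrix with the law of $D_t$.
2. Add the noise $\epsilon\zeta^i$.
3. Replace $o(M)$ rows in expectation, to obtain the noisy version of $D_{t+1}$ up to order. This is possible because Lemma 3 couples both noisy matrices with $kM$ independent Gaussian rows.
4. Remove the noise.

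Consecutive couplings share a marginal, so they can be realized together. The order of the rows is irrelevant, since the factors can address any indices.

The number of batches is at most $d/M$, which is bounded. With high probability, every matrix that we install has Gram matrix at most $3kMI$. Absorbing targets increases $\Gamma$, and the perturbations change it by $o(d)$, so all the replacements are feasible. By Markov's inequality, some such outcome replaces $O(\delta d)$ rows in total.

We have used at most $k$ rotations per target and $O(\delta d)$ other factors, and $O(\delta d)$ nonzero rows remain. Taking $\delta$ small enough and applying Lemma 1 gives $e_{\lfloor\alpha d\rfloor}(U)\le Cd^{-b'}\le d^{-b}$ for large $d$. All estimates are uniform in $U$. $\blacksquare$
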